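\documentclass[letterpaper, 10pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{\LARGE \bf A Short Proof of the Performance Bound for Safety Switching
via Gaussian Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
A linear feedback gain can be safeguarded by handing control to a stabilizing
fallback gain for $t$ steps whenever the state norm reaches a threshold $M$.
For Gaussian noise, a stabilizing primary gain and a long enough dwell time
$t$, the main theorem of Lu and Mo bounds the resulting increase in
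linear-quadratic cost by an explicit quantity of order $t^{1/4}\exp(-cM^2)$.
We give a short, self-contained proof under the same assumptions, valid for
every $M>0$. One convexity induction compares the switched state with a
standard Gaussian vector, and replaces the separate moment and tail analyses of
the known argument. The printed constants are recovered under two
normalizations of the Lyapunov data. Both can always be arranged, and a scalar
example shows that the printed inequality can fail if either is omitted. The
same comparison improves the order of the bound to $t\exp(-4cM^2)$.
\end{abstract}

\section{INTRODUCTION}

A feedback gain computed from noisy data may fail to stabilize the plant. Lu
and Mo~\cite{lu2022ensuring} guard such a gain $K_1$ with a simple rule: when
the state norm reaches $M$, a known stabilizing gain $K_0$ takes over for $t$
steps. Their main theorem~\cite[Theorem~5]{lu2022ensuring} says that if $K_1$
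was stabilizing after all, the price of this protection decays like a Gaussian
tail in $M$.

The difficulty is that the switching depends on the noise, so the state is not
Gaussian. The present paper rests on one observation. Sampled at the times when
the controller makes a decision, and suitably scaled, the state is
\emph{dominated} by a standard Gaussian vector for every convex radial test
function. The expectations needed for the theorem then reduce to one Gaussian
integral. Assuming Gaussian noise and the Lyapunov conditions
of~\cite{lu2022ensuring} on $K_0$, $K_1$ and $t$, we obtain the following:
\begin{enumerate}
    \item We prove an explicit bound on the performance loss for all $M>0$
    (Theorem~\ref{thm:gap}). It yields the inequality
    of~\cite[Theorem~5]{lu2022ensuring} exactly as printed once the
    contraction rate satisfies $\rho\geq 1/4$ and the Lyapunov matrix $P_0$ of
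    the fallback gain is scaled small enough (Corollary~\ref{cor:printed}).
    These normalizations exclude no plant, gain, threshold or dwell time.
    \item Without the normalizations, we prove the same inequality with two
    explicit correction factors. Some correction is unavoidable, because the
    printed inequality is then false in general (Example~\ref{ex:scalar}).
    \item For fixed gains, we show that the loss is $O(t\exp(-4cM^2))$, the
    fourth power of the rate in~\cite[Corollary~6]{lu2022ensuring}
    (Corollary~\ref{cor:rate}).
\end{enumerate}

\subsection*{Related Works}

\paragraph*{Earlier proofs}
In~\cite{lu2022ensuring} the theorem is deduced from a fourth-moment bound and
a bound on the switching probability, both stated without proof. The closest
written proofs we know are in~\cite{lu2022mechanism}, for a trigger based on
$\|(K_1-K_0)x\|$, and in~\cite{lu2022partially}, for output feedback. The
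argument of~\cite{lu2022mechanism} first merges each fallback period into one
step. It bounds fourth moments by squaring a Lyapunov recursion and estimating
the resulting terms. It bounds tails through a separate theorem on
exponentially weighted sums of dependent variables, which requires $M$ to be
large. Both estimates are then carried back to the original time index and used
to compare the switched and unswitched trajectories. We keep the first and last
of these steps. The moment recursion and the weighted-sum theorem are replaced
by Lemma~\ref{lem:compare}, and summing over whole fallback periods makes
estimates at fixed times unnecessary. A loss linear in $t$, of order
$tM\exp(-\mathrm{constant}\cdot M^2)$, was reported earlier for a related
scheme in~\cite{lu2021dual}.

\paragraph*{Convex comparison}
Lemma~\ref{lem:compare} combines two known ideas. Propagating convexity through
a transition operator, with Jensen's inequality at each step, is a standard way
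to compare stochastic processes; see Pag\`es~\cite{pages} and Jourdain and
Pag\`es~\cite{jourdain}. Rotation-invariant test functions were used to prove
concentration for noisy contractions by Altschuler and
Talwar~\cite{altschuler}, and by Liu, Jafarpour and Chen~\cite{liu}. We prove
the version we need in full.

\paragraph*{Cost differences}
The telescoping identity in Corollary~\ref{cor:rate} is the performance
difference lemma~\cite{kakade}, familiar in linear-quadratic (LQ) control
from~\cite{fazel}. The main theorem does not depend on it.

\subsection*{Outline}

Section~\ref{sec:problem} describes the closed loop and the inequality to be
proved. Section~\ref{sec:theory} gives the proof. Section~\ref{sec:example}
shows why the printed constants need normalizing, and
Section~\ref{sec:conclusion} concludes.

\subsection*{Notations}

We write $\|\cdot\|$ for the Euclidean norm and its operator norm. Let
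$S\succ0$. For a vector $x$, a symmetric matrix $X$ and a square matrix $L$,
put
\begin{gather*}
    \|x\|_S=\|S^{1/2}x\|,\qquad \|X\|_S=\|S^{-1/2}XS^{-1/2}\|,\\
    \|L\|_{S\to S}=\|S^{1/2}LS^{-1/2}\|,
\end{gather*}
so that $X\preceq\|X\|_S\,S$. For a sequence $y=(y_k)$ of random vectors, we
use the $L^2$ seminorm
\begin{equation*}
    |y|_{S,T}=\Big(\frac1T\sum_{k=0}^{T-1}\E\|y_k\|_S^2\Big)^{1/2}.
\end{equation*}
A function on $\mathbb{R}^n$ is \emph{radial} if it depends only on the
Euclidean norm of its argument. Throughout, $\gamma\sim N(0,I_n)$.

\section{PROBLEM FORMULATION AND THE SWITCHING STRATEGY}\label{sec:problem}

The plant has state $x_k\in\mathbb{R}^n$ and evolves as
\begin{equation*}
    x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_0=0,
\end{equation*}
with i.i.d.\ noise $w_k\sim N(0,W)$, $W\succ0$. Given $Q,R\succ0$, a controller
incurs the cost
\begin{equation*}
    J=\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\E\ell_k,\qquad
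    \ell_k=\|x_k\|_Q^2+\|u_k\|_R^2 .
\end{equation*}

The strategy of~\cite[Algorithm~1]{lu2022ensuring} has a threshold $M>0$ and an
integer dwell time $t\geq1$. We describe it through its \emph{decision times}
$0=\tau_0<\tau_1<\cdots$, the steps at which its internal counter is zero:
\begin{itemize}
    \item \emph{Primary step.} If $\|x_{\tau_j}\|<M$, it applies $u=K_1x$ once,
    and $\tau_{j+1}=\tau_j+1$.
    \item \emph{Fallback period.} If $\|x_{\tau_j}\|\geq M$, it applies
    $u=K_0x$ for $t$ steps, and $\tau_{j+1}=\tau_j+t$.
\end{itemize}
Its cost is denoted by $J^{K_1,M,t}$, and that of the linear law $u=K_1x$ by
$J^{K_1}$. Set
\begin{gather*}
    A_i=A+BK_i,\qquad Q_1=Q+K_1^\top RK_1,\\
    \Delta_1=B(K_0-K_1),\qquad \Delta_2=K_0^\top RK_0-K_1^\top RK_1 .
\end{gather*}
Let $d_k=x_k$ if step $k$ lies in a fallback period, and $d_k=0$ otherwise,
including for $k<0$. Then
\begin{equation}
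\begin{aligned}
    x_{k+1}&=A_1x_k+\Delta_1d_k+w_k,\\
    \ell_k&=\|x_k\|_{Q_1}^2+d_k^\top\Delta_2d_k .
\end{aligned}
\label{eq:loop}
\end{equation}

Our standing assumptions are those of~\cite{lu2022ensuring}: for some
$P_0,P\succ0$ and $\rho_0,\rho\in(0,1)$,
\begin{gather}
    A_0^\top P_0A_0\prec\rho_0P_0,\label{eq:P0}\\
    A_1^\top PA_1\prec\rho P,\qquad (A_0^t)^\top PA_0^t\prec\rho P.
    \label{eq:P}
\end{gather}
Such data exist when both gains are stabilizing and $t$ is large enough. Let
$\tilde W=\sum_{s\geq0}A_0^sW(A_0^s)^\top$. The inequality stated
in~\cite[Theorem~5]{lu2022ensuring} is
\begin{equation}
    J^{K_1,M,t}-J^{K_1}\leq2C_1C_2\mathcal{G}+(C_2^2+C_3)\mathcal{G}^2
    \label{eq:printed}
\end{equation}
for $M\geq M_0=(3\|\tilde W\|\|P\|\|P^{-1}\|)^{1/2}/(1-\rho^{1/4})$,
where\footnote{The summand of $C_2$ is written $\|A_1^s\|_{Q_1}$
in~\cite{lu2022ensuring}, and we read it as the induced norm. If it is read as
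$\|Q_1^{-1/2}A_1^sQ_1^{-1/2}\|$, Corollary~\ref{cor:printed} holds with
$\|Q_1\|\alpha$ in place of $\alpha$, since the induced norm is at most
$\|Q_1\|$ times this quantity. Example~\ref{ex:scalar}
contradicts~\eqref{eq:printed} under either reading.}
\begin{align*}
    C_1&=\big(\tr(WP)\|Q_1\|_P/(1-\rho)\big)^{1/2},\\
    C_2&=\|\Delta_1\|\|Q_1\|_{P_0}
         \textstyle\sum_{s\geq0}\|A_1^s\|_{Q_1\to Q_1},\\
    C_3&=\|\Delta_2\|\|P_0^{-1}\|,\\
    \mathcal{G}^4&=8\big(\mathcal{Q}\|P_0\|_P^2
         +(n^2+2n)\|P_0\|_{\tilde W^{-1}}^2\big)\,t\mathcal{E},\\
    \mathcal{Q}&=\frac{6\rho(\tr\tilde WP)^2
         +(1-\rho)(n^2+2n)\|P\|_{\tilde W^{-1}}^2}{(1-\rho)(1-\rho^2)},\\
    \mathcal{E}&=\frac{2^{n/2+1}e^{-4cM^2}}{\rho^{-1/2}-1},\quad
    c=\frac{(1-\rho^{1/4})^2}{16\|\tilde W\|\|P\|\|P^{-1}\|}.
\end{align*}

\section{MAIN THEORETICAL RESULTS}\label{sec:theory}

The proof consists of two lemmas and the triangle inequality. It uses a
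variance scale and a tail factor,
\begin{equation*}
    v=\frac{\|P^{1/2}\tilde WP^{1/2}\|}{1-\rho},\qquad
    \varepsilon=2^{n/2}\exp\Big(-\frac{M^2}{4v\|P^{-1}\|}\Big).
\end{equation*}

\subsection{The sampled state is dominated by a Gaussian}

In this subsection we study the scaled samples
$z_j=v^{-1/2}P^{1/2}x_{\tau_j}$. Each $\tau_j$ is a bounded stopping time for
$\mathcal{F}_k=\sigma(w_0,\dots,w_{k-1})$. Hence
$w_{\tau_j},w_{\tau_j+1},\dots$ are i.i.d.\ $N(0,W)$ and independent of
$\mathcal{F}_{\tau_j}$. Write $\E_j$ for expectation given
$\mathcal{F}_{\tau_j}$.

Given $\mathcal{F}_{\tau_j}$, the state $x_{\tau_{j+1}}$ is Gaussian. Its mean
is $A_1x_{\tau_j}$ or $A_0^tx_{\tau_j}$, and in both cases its covariance is a
partial sum of the series $\tilde W$. By~\eqref{eq:P} and the choice of $v$,
the conditional law of $z_{j+1}$ is therefore
\begin{equation}
    N(\sqrt\rho\,\mu_j,\Sigma_j),\quad
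    \|\mu_j\|\leq\|z_j\|,\quad \Sigma_j\preceq(1-\rho)I.
    \label{eq:step}
\end{equation}

\begin{lemma}\label{lem:compare}
    Under~\eqref{eq:P0} and~\eqref{eq:P}, $\E f(z_j)\leq\E f(\gamma)$ for
    every $j$ and every convex radial $f:\mathbb{R}^n\to[0,\infty]$.
\end{lemma}

\begin{proof}
    A convex radial function is nondecreasing in the norm, since it is even and
    convex on each line through the origin. As $z_0=0$, the claim holds for
    $j=0$. Suppose that it holds at index $j$ for all such functions. Given
    $f$, define
    \begin{equation*}
        h(z)=\E f\big(\sqrt\rho\,z+\sqrt{1-\rho}\,\gamma\big),
    \end{equation*}
    which is again convex and radial. Adding an independent centered Gaussian
    vector $\eta$ to the argument of $f$ cannot lower its expectation, because
    $2f(a)\leq f(a+\eta)+f(a-\eta)$. Apply this conditionally
    in~\eqref{eq:step}, with $\eta$ of covariance $(1-\rho)I-\Sigma_j$, to get
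    $\E_jf(z_{j+1})\leq h(\mu_j)\leq h(z_j)$. Thus
    \begin{equation*}
        \E f(z_{j+1})\leq\E h(z_j)\leq\E h(\gamma)=\E f(\gamma).
    \end{equation*}
    The equality holds because independent $N(0,\rho I)$ and $N(0,(1-\rho)I)$
    vectors sum to a standard Gaussian vector.
\end{proof}

\subsection{The fallback periods carry little energy}

By~\eqref{eq:loop}, switching affects the closed loop only through the sequence
$d$. We now bound its size,
\begin{equation*}
    g=\limsup_{T\to\infty}|d|_{P_0,T}.
\end{equation*}

\begin{lemma}\label{lem:energy}
    Under~\eqref{eq:P0} and~\eqref{eq:P}, for every $M>0$,
    \begin{equation*}
        g\leq G:=\big(9(n^2+2n)\,v^2\|P_0\|_P^2\,t\varepsilon\big)^{1/4}.
    \end{equation*}
    Moreover, $g^2\leq3nv\|P_0\|_P\,t\varepsilon$.
\end{lemma}

\begin{proof}
    Fix $T$. Let $I_j$ be the indicator of the event
    $\{\tau_j<T,\ \|x_{\tau_j}\|\geq M\}\in\mathcal{F}_{\tau_j}$, and let
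    $b_j=\|z_j\|^2+n$. On this event, for $0\leq i<t$, the state
    $x_{\tau_j+i}$ has conditional mean $A_0^ix_{\tau_j}$ and conditional
    covariance at most $\tilde W$. Using~\eqref{eq:P0}, and then
    $P_0\preceq\|P_0\|_PP$ and $\tr(\tilde WP)\leq nv$, we get
    \begin{equation*}
        \E_j\|x_{\tau_j+i}\|_{P_0}^2
        \leq\|x_{\tau_j}\|_{P_0}^2+\tr(\tilde WP_0)\leq v\|P_0\|_P\,b_j .
    \end{equation*}
    Sum over the fallback periods that start before $T$. Their indices satisfy
    $j\leq\tau_j<T$, so
    \begin{equation}
        |d|_{P_0,T}^2\leq v\|P_0\|_P\,\frac tT\sum_{j<T}\E[I_jb_j].
        \label{eq:periods}
    \end{equation}

    If $I_j=1$, then $\|z_j\|^2\geq M^2/(v\|P^{-1}\|)$. Hence
    $I_j\leq\varepsilon\,2^{-n/2}e^{\|z_j\|^2/4}$. For $p=1,2$, the radial
    function $(\|z\|^2+n)^pe^{\|z\|^2/4}$ is convex, being a power series in
    $\|z\|^2$ with nonnegative coefficients. Also, multiplication by
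    $2^{-n/2}e^{\|z\|^2/4}$ turns the density of $N(0,I)$ into that of
    $N(0,2I)$. Lemma~\ref{lem:compare} therefore gives
    \begin{equation}
        \E[I_jb_j^p]\leq\varepsilon\,\E\big[(2\|\gamma\|^2+n)^p\big].
        \label{eq:integral}
    \end{equation}
    Since $\|\gamma\|^2$ has mean $n$ and variance $2n$, the right side equals
    $3n\varepsilon$ for $p=1$ and $(9n^2+8n)\varepsilon$ for $p=2$.

    Inserting the case $p=1$ in~\eqref{eq:periods} proves the second claim. For
    the first, fallback periods are disjoint, so $t\sum_jI_j\leq T+t$. The
    Cauchy--Schwarz inequality and~\eqref{eq:integral} with $p=2$ yield
    \begin{align*}
        \Big(\frac tT\sum_{j<T}\E[I_jb_j]\Big)^2
        &\leq\frac tT\sum_{j<T}\E I_j\cdot\frac tT\sum_{j<T}\E[I_jb_j^2]\\
        &\leq(1+t/T)\cdot9(n^2+2n)\,t\varepsilon .
    \end{align*}
    Insert this in~\eqref{eq:periods} and let $T\to\infty$.
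\end{proof}

\subsection{Upper bound on the extra cost}

It remains to pass from $d$ to the cost. As in~\cite{lu2022ensuring}, we compare
$x$ with the unswitched trajectory. The relevant gain is
\begin{equation*}
    \kappa=\sum_{s\geq0}\|Q_1^{1/2}A_1^s\Delta_1P_0^{-1/2}\|,
\end{equation*}
which is finite by~\eqref{eq:P}.

\begin{theorem}\label{thm:gap}
    Under~\eqref{eq:P0} and~\eqref{eq:P}, for every $M>0$,
    \begin{equation*}
        J^{K_1,M,t}-J^{K_1}\leq2C_1\kappa G+(\kappa^2+C_3)G^2 .
    \end{equation*}
\end{theorem}

\begin{proof}
    Let $\check x$ be the trajectory under $u=K_1x$ with the same noise and
    initial state. By~\eqref{eq:loop},
    \begin{equation*}
        x_k=\check x_k+\sum_{s\geq0}A_1^s\Delta_1d_{k-1-s}.
    \end{equation*}
    Delaying $d$ does not increase $|d|_{P_0,T}$, so the triangle inequality
    gives $|x|_{Q_1,T}\leq|\check x|_{Q_1,T}+\kappa|d|_{P_0,T}$. Since
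    $\ell_k\leq\|x_k\|_{Q_1}^2+C_3\|d_k\|_{P_0}^2$, it follows that
    \begin{equation*}
        J^{K_1,M,t}\leq\big(\sqrt{J^{K_1}}+\kappa g\big)^2+C_3g^2 .
    \end{equation*}
    By~\eqref{eq:P},
    $\E\|\check x_{k+1}\|_P^2\leq\rho\,\E\|\check x_k\|_P^2+\tr(WP)$, whence
    $J^{K_1}\leq C_1^2$. Expand the square and use $g\leq G$.
\end{proof}

Inequality~\eqref{eq:printed} now follows by comparing constants.

\begin{corollary}\label{cor:printed}
    Assume~\eqref{eq:P0} and~\eqref{eq:P}, let $M>0$, and put
    \begin{equation*}
        \alpha=\big(\|P_0\|\|Q_1^{-1}\|\big)^{1/2},\qquad
        \beta=\frac{9(1+\rho)}{16(\sqrt\rho+\rho)} .
    \end{equation*}
    Then~\eqref{eq:printed} holds with $\alpha C_2$ in place of $C_2$ and
    $\beta\mathcal{E}$ in place of $\mathcal{E}$. In particular, it holds as
    printed if $\alpha\leq1$ and $\rho\geq1/4$.
\end{corollary}

\begin{proof}
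    It suffices to show $\kappa\leq\alpha C_2$ and
    $G^4\leq\beta\mathcal{G}^4$. From $Q_1\preceq\|Q_1\|_{P_0}P_0$ we get
    $\|Q_1\|\leq\|Q_1\|_{P_0}\|P_0\|$ and
    $\|P_0^{-1}\|\leq\|Q_1\|_{P_0}\|Q_1^{-1}\|$. Hence
    \begin{equation*}
        \kappa\leq\|\Delta_1\|\big(\|Q_1\|\|P_0^{-1}\|\big)^{1/2}
        \sum_{s\geq0}\|A_1^s\|_{Q_1\to Q_1}\leq\alpha C_2 .
    \end{equation*}
    Next, $(1-\rho)v=\|P\|_{\tilde W^{-1}}\leq\|\tilde W\|\|P\|$ and
    $(1-\rho^{1/4})^2\leq1-\rho$, so
    \begin{equation}
        \varepsilon\leq2^{n/2}e^{-4cM^2}
        =\frac{1-\sqrt\rho}{2\sqrt\rho}\,\mathcal{E}.
        \label{eq:eps}
    \end{equation}
    Dropping the trace term gives
    $\mathcal{Q}\geq(n^2+2n)v^2(1-\rho)/(1+\rho)$. Therefore
    $\mathcal{G}^4\geq8\mathcal{Q}\|P_0\|_P^2\,t\mathcal{E}\geq G^4/\beta$.
    Finally, $\beta\leq1$ is equivalent to $7\rho+16\sqrt\rho\geq9$, which
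    holds for $\rho\geq1/4$.
\end{proof}

Condition~\eqref{eq:P0} is unchanged when $P_0$ is scaled, and~\eqref{eq:P}
persists when $\rho$ is increased. So $\alpha\leq1$ and $\rho\geq1/4$ can be
arranged for every closed loop covered by~\cite[Theorem~5]{lu2022ensuring}.

The need to scale $P_0$ comes from a missing square root
in~\cite{lu2022ensuring}: the correct change of norm is
$\|x\|_{Q_1}\leq\|Q_1\|_{P_0}^{1/2}\|x\|_{P_0}$. With it, the calculation there
leads to
$\|\Delta_1\|_{Q_1\to Q_1}\|Q_1\|_{P_0}^{1/2}\sum_s\|A_1^s\|_{Q_1\to Q_1}$ in
place of $C_2$. This constant is at least $\kappa$ by submultiplicativity, so it
may replace $\alpha C_2$ in Corollary~\ref{cor:printed}, for any $P_0$
satisfying~\eqref{eq:P0}.

\subsection{Faster decay of the extra cost}

Theorem~\ref{thm:gap} and~\eqref{eq:eps} already give the rate
$O(t^{1/4}e^{-cM^2})$ of~\cite[Corollary~6]{lu2022ensuring} as that quantity
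tends to zero, with no normalization of $P_0$ or $\rho$. The second claim of
Lemma~\ref{lem:energy} gives more. Let $P_1$ solve $P_1=Q_1+A_1^\top P_1A_1$,
so that $J^{K_1}=\tr(WP_1)$, and set
$D=\Delta_2+A_0^\top P_1A_0-A_1^\top P_1A_1$.

\begin{corollary}\label{cor:rate}
    Under~\eqref{eq:P0} and~\eqref{eq:P}, for every $M>0$,
    \begin{equation*}
        J^{K_1,M,t}-J^{K_1}\leq3nv\|D\|_{P_0}\|P_0\|_P\,t\varepsilon .
    \end{equation*}
    With the plant, weights, gains and $P_0,P,\rho$ fixed, the right side is
    $O(te^{-4cM^2})$, uniformly over $M>0$ and all $t$
    satisfying~\eqref{eq:P}.
\end{corollary}

\begin{proof}
    Conditioning on $\mathcal{F}_k$ and checking the two modes gives
    \begin{equation*}
        \E\big[\ell_k+\|x_{k+1}\|_{P_1}^2-\|x_k\|_{P_1}^2\big]
        =J^{K_1}+\E[d_k^\top Dd_k].
    \end{equation*}
    Average over $k<T$, use $x_0=0$, and discard the nonnegative term
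    $\E\|x_T\|_{P_1}^2/T$. In the limit,
    $J^{K_1,M,t}\leq J^{K_1}+\|D\|_{P_0}g^2$. Now apply Lemma~\ref{lem:energy}
    and~\eqref{eq:eps}.
\end{proof}

\section{A SCALAR EXAMPLE}\label{sec:example}

This section shows that neither normalization in Corollary~\ref{cor:printed}
can simply be omitted.

\begin{example}\label{ex:scalar}
    Take $A=K_0=1/4$, $K_1=-1/4$, $B=Q=R=W=P=1$, $M=13$, $\rho_0=1/2$ and
    $\rho=2\cdot4^{-t}$. Then $A_1=0$, $A_0=1/2$, $\tilde W=4/3$, $Q_1=17/16$
    and $\Delta_2=C_3=0$. Conditions~\eqref{eq:P0} and~\eqref{eq:P} hold for
    all $P_0>0$ and $t\geq1$, and $M_0\leq2/(1-2^{-1/4})<M$.

    Here $x_{k+1}=d_k/2+w_k$, so $\E x_{k+1}^2=1+\E d_k^2/4$, while
    $\ell_k=Q_1x_k^2$ and $J^{K_1}=Q_1$. We have $d_k=x_k$ whenever
    $|x_k|\geq M$. For $k\geq1$, this event has probability at least
    $\mathbb{P}(w_0\geq M)$, because $w_{k-1}$ is symmetric and independent of
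    $d_{k-1}$. Consequently
    \begin{equation*}
        J^{K_1,M,t}-J^{K_1}\geq\tfrac{17}{64}M^2\,\mathbb{P}(w_0\geq M)>0,
    \end{equation*}
    whatever $P_0$ and $t$ are. Yet the right side of~\eqref{eq:printed} tends
    to zero in each of the following limits:
    \begin{itemize}
        \item Fix $t=1$, so that $\rho=1/2$, and let $P_0\to\infty$. Then $C_1$
        is constant, $C_2$ is proportional to $P_0^{-1}$, and $\mathcal{G}$ is
        proportional to $P_0^{1/2}$.
        \item Fix $P_0=1/2$, so that $\alpha<1$, and let $t\to\infty$. Then
        $C_1$, $C_2$ and $\mathcal{Q}$ stay bounded, while
        $t\mathcal{E}=O(t2^{-t})$.
    \end{itemize}
\end{example}

\section{CONCLUSION}\label{sec:conclusion}

Under the common Lyapunov condition, the scaled state at decision times is
dominated by a standard Gaussian vector on convex radial functions. This fact,
summed over the fallback periods, gives the performance bound of Lu and Mo for
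every threshold, with their constants once $P_0$ and $\rho$ are normalized. It
also gives a faster decay rate. The comparison uses the Gaussian law of the
noise, so the heavy-tailed setting of~\cite{lu2022mechanism} is not covered.

\end{document}
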